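\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of Existence and Uniqueness for\\
Linear-Convex Mean Field Control Problems with Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimality system of a mean field control problem with delay is a
McKean-Vlasov forward anticipated backward stochastic differential equation
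(MV-FABSDE). Fouque and Zhang showed by the method of continuation that it is
uniquely solvable for affine dynamics and convex costs with bounded Lipschitz
derivatives, the running cost being strongly convex in the control. We give a
short proof of this theorem, and we weaken the boundedness of the derivatives to
square integrability in time at one point. The delayed state equation is a linear
equation for one invertible operator on a Hilbert space of processes, and the
anticipated backward equation is a linear equation for its adjoint. The system
thus reduces to a fixed point problem for the control, which is a contraction on
every finite horizon.
\end{abstract}

\section{Introduction}\label{intro}

Delay enters models of large populations when a decision takes effect a second
time at a later date. In the inter-bank lending model of \cite{CFMS}, for
instance, a loan changes the reserves of a bank when it is taken and again when it
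is repaid. If the agents cooperate and their number tends to infinity, one is led
to control a McKean-Vlasov equation with delay. The adjoint of a delayed equation
is an anticipated backward stochastic differential equation (BSDE), see \cite{PY}
and \cite{CW}. The optimality system is therefore a fully coupled McKean-Vlasov
forward anticipated backward stochastic differential equation (MV-FABSDE).

Fouque and Zhang \cite[Theorem 5.1]{FZ} proved that this system has a unique
solution when the dynamics are affine, the costs are convex with bounded Lipschitz
derivatives, and the running cost is strongly convex in the control. They use the
method of continuation \cite{PW}, as Carmona and Delarue \cite{CD} did without
delay. The system is embedded in a one-parameter family with four arbitrary
forcing terms. Separate estimates for the control, the state and the adjoint
process then allow the parameter to be raised in small steps. The same method was
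recently applied to path-dependent problems in \cite{HMP}.

Two shorter routes are known for related problems without delay. In \cite{BGY} and
\cite{BTY}, the cost is differentiated and minimized over a Hilbert space of
controls, and the forward-backward system is recovered as the optimality
condition. In \cite{Mey}, for a state whose drift is the control up to sign and
whose noise is additive, the derivative of the Hamiltonian in the control is shown
to be a Lipschitz, strongly monotone operator on that space, and numerical schemes
are built on this fact. Both routes start from the adjoint process of a given
control. Carried over to the present problem, they call for a well-posedness
theorem for the delayed state equation, another one for the mean field anticipated
BSDE (see \cite{GXZ}), and an It\^o computation that links the two equations.

In this paper we prove the theorem of \cite{FZ} by the second route, with these
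three steps replaced by the inversion of a single operator. We take as unknown the
pair $w$ formed by the drift and the volatility of the state. The state equation
becomes a linear equation for $Kw$, where $K$ is a bounded operator that is
inverted by a Neumann series. The anticipated BSDE becomes a linear equation for
$K^*(Y,Z)$. Its existence, uniqueness and stability then need no further
argument, and the link between the two equations is the definition of $K^*$. From
stochastic calculus we use only It\^o's isometry, Doob's inequality and the
martingale representation theorem. We use no existence theorem for delayed or
anticipated equations, no derivative of the cost functional, and no maximum
principle. The derivatives of the costs need not be bounded, provided they are
square integrable in time at one point.

Each ingredient is classical, and our contribution is the way they are combined.
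The duality between linear forward and backward equations goes back to Bismut
\cite{Bis}, and to \cite{PY} in the case of delay. It appears in operator form in
\cite[Chapter 6]{YZ}, in terms of Lagrange multipliers in \cite{BS}, and as a way
of solving BSDEs by transposition in \cite{LZ}; see also \cite{Key} for a coupled
system. Exponentially weighted norms are due to Bielecki \cite{Bie}. Our final
contraction is that of Zarantonello \cite{Zar} and of Lions and Stampacchia
\cite{LS}, known in stochastic control as the gradient projection method
\cite{GLTZZ}.

Section \ref{formulation} describes the control problem and its MV-FABSDE. Section
\ref{linear} introduces the operator $K$ and solves the two linear equations.
Section \ref{main} states the assumptions on the costs and proves the theorem.

\section{Formulation of the Problem}\label{formulation}

Fix $T>0$, $\tau>0$, $x_0\in\R$ and a nonempty closed convex set $A\subset\R$. Let
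$W$ be a real Brownian motion on $(\Omega,\F,\mathbb{P})$, and let
$(\F_t)_{0\le t\le T}$ be its augmented natural filtration. We write $\HH$ for the
Hilbert space of square integrable progressively measurable real processes on
$[0,T]$, with
\[
\langle u,u'\rangle=\E\int_0^T u_tu'_t\,dt,\qquad \|u\|^2=\langle u,u\rangle .
\]
The same symbols are used on the products $\HH^2$ and $\HH^3$. An element of $\HH$
that has a continuous version is identified with that version, and processes are
extended by $0$ outside $[0,T]$. The set $\A$ of admissible controls consists of
the $A$-valued elements of $\HH$. It is nonempty and closed.

Put $\mu_t=\Law(X_t)$ and $\theta_t=(X_t,\mu_t,X_{t-\tau},\mu_{t-\tau},\alpha_t)$.
The state controlled by $\alpha\in\A$ follows
\begin{equation}\label{state}
dX_t=b(t,\theta_t,\alpha_{t-\tau})\,dt+\sigma(t,\theta_t,\alpha_{t-\tau})\,dW_t,
\qquad X_0=x_0,
\end{equation}
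and the cost to be minimized is
\[
J(\alpha)=\E\Big[\int_0^T f(t,\theta_t)\,dt+g(X_T,\mu_T)\Big].
\]
Two assumptions are in force throughout.
\begin{enumerate}[label=(A2.\arabic*),leftmargin=*]
\item For $\theta=(x,\mu,x_\tau,\mu_\tau,a)$, with $m$ and $m_\tau$ the means of
$\mu$ and $\mu_\tau$,
\begin{align*}
b(t,\theta,a_\tau)&=b_0+b_1x+\bar b_1m+b_2x_\tau+\bar b_2m_\tau+b_3a+b_4a_\tau,\\
\sigma(t,\theta,a_\tau)&=\sigma_0+\sigma_1x+\bar\sigma_1m+\sigma_2x_\tau
+\bar\sigma_2m_\tau+\sigma_3a+\sigma_4a_\tau,
\end{align*}
where the coefficients are measurable deterministic functions of $t$, bounded by
a constant $R$.
\item The functions $f$ and $g$ are differentiable in all variables other than
$t$, the measures ranging over $\mathcal{P}_2(\R)$. They and their derivatives are
jointly Borel measurable.
\end{enumerate}
Derivatives in a measure are those of Lions, see \cite[Section 3]{CD}. That is,
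$\partial_\mu h(\Law(\xi))(\xi)$ is the gradient in $L^2$ of
$\xi\mapsto h(\Law(\xi))$. In particular, the mean has derivative $1$.

The Hamiltonian is
$H(t,\theta,a_\tau,y,z)=b(t,\theta,a_\tau)y+\sigma(t,\theta,a_\tau)z+f(t,\theta)$.
A subscript $t$ on $H$ means evaluation at $(t,\theta_t,\alpha_{t-\tau},Y_t,Z_t)$.
A tilde means that the random arguments are replaced by an independent copy, which
$\tE$ integrates out. Terms with a time index larger than $T$ are zero. The
adjoint equation reads
\begin{equation}\label{adjoint}
\begin{aligned}
dY_t={}&-\Big\{\partial_xH_t+\tE[\partial_\mu\tilde H_t(X_t)]\\
&\qquad+\E\Big[\partial_{x_\tau}H_{t+\tau}
+\tE[\partial_{\mu_\tau}\tilde H_{t+\tau}(X_t)]\,\Big|\,\F_t\Big]\Big\}\,dt
+Z_t\,dW_t,\\
Y_T={}&\partial_xg(X_T,\mu_T)+\tE[\partial_\mu g(\tilde X_T,\mu_T)(X_T)].
\end{aligned}
\end{equation}
The system is closed by requiring the control to minimize the Hamiltonian. The
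value $\alpha_t$ enters both $H_t$ and $\E[H_{t+\tau}\,|\,\F_t]$. Collecting the
terms that contain it, we obtain the condition
\begin{equation}\label{control}
\alpha_t=\mathop{\mathrm{arg\,min}}_{a\in A}
\big\{f(t,X_t,\mu_t,X_{t-\tau},\mu_{t-\tau},a)+q_ta\big\},
\qquad dt\otimes d\mathbb{P}\text{-a.e.},
\end{equation}
where
\begin{equation}\label{q}
q_t=b_3(t)Y_t+\sigma_3(t)Z_t
+\E\big[b_4(t+\tau)Y_{t+\tau}+\sigma_4(t+\tau)Z_{t+\tau}\,\big|\,\F_t\big].
\end{equation}
A \emph{solution of the MV-FABSDE} is a quadruple
$(X,Y,Z,\alpha)\in\HH^3\times\A$, with $X$ and $Y$ continuous, that satisfies
\eqref{state}, \eqref{adjoint} and \eqref{control}.

\begin{Remark}
This is the system (5.2) of \cite{FZ}. There the control is written in short as a
minimizer $\hat\alpha$ of $H$ over $\A$, and \eqref{control} spells this out.
Indeed, \eqref{control} is a function of exactly the arguments listed in
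\cite[(5.1)]{FZ}, its first order condition is \cite[(4.8)]{FZ}, and in the
linear-quadratic example of that paper it gives the formula
$\hat\alpha_t=-Y_t+\E[Y_{t+\tau}\,|\,\F_t]$ used there.
\end{Remark}

\section{Solving the State and Adjoint Equations Using One Operator}\label{linear}

Define the delay and the mean on $\HH$ by $(Su)_t=u_{t-\tau}$ and
$(Mu)_t=\E[u_t]$. Both have norm at most $1$. Moreover $M^*=M$, and a shift of the
time variable gives $(S^*u)_t=\E[u_{t+\tau}\,|\,\F_t]$. By (A2.1), the drift and
the volatility in \eqref{state} form the pair $(b_0,\sigma_0)+BX+D\alpha$, where
$B,D:\HH\to\HH^2$ are the bounded operators
\begin{align*}
Bu&=\big(b_1u+\bar b_1Mu+b_2Su+\bar b_2MSu,\ \
\sigma_1u+\bar\sigma_1Mu+\sigma_2Su+\bar\sigma_2MSu\big),\\
Du&=\big(b_3u+b_4Su,\ \ \sigma_3u+\sigma_4Su\big).
\end{align*}
For $p=(Y,Z)\in\HH^2$, and $q$ as in \eqref{q}, their adjoints are
\begin{equation}\label{Bstar}
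\begin{aligned}
B^*p&=b_1Y+\sigma_1Z+M(\bar b_1Y+\bar\sigma_1Z)
+S^*\big(b_2Y+\sigma_2Z+M(\bar b_2Y+\bar\sigma_2Z)\big),\\
D^*p&=q.
\end{aligned}
\end{equation}
Next, for $w=(w^1,w^2)\in\HH^2$, set
\[
(Iw)_t=\int_0^tw^1_s\,ds+\int_0^tw^2_s\,dW_s,\qquad I_Tw=(Iw)_T .
\]
The Cauchy-Schwarz inequality and It\^o's isometry give
\begin{equation}\label{Ibound}
\E|(Iw)_t|^2\le (T+1)\int_0^t\E|w_s|^2\,ds,
\end{equation}
so $I:\HH^2\to\HH$ and $I_T:\HH^2\to L^2(\F_T)$ are bounded. The first lemma says
that the adjoint of forward integration is backward integration.

\begin{Lemma}\label{dual}
Let $\phi\in\HH$ and $\xi\in L^2(\F_T)$. A pair $p=(Y,Z)\in\HH^2$ solves
\begin{equation}\label{simple}
Y_t=\xi+\int_t^T\phi_s\,ds-\int_t^TZ_s\,dW_s,\qquad t\in[0,T],
\end{equation}
if and only if $p=I^*\phi+I_T^*\xi$.
\end{Lemma}

\begin{proof}
The martingale representation theorem \cite[Chapter V, Section 3]{RY} states that
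every $\eta\in L^2(\F_T)$ equals $\E[\eta]+\int_0^TZ_s\,dW_s$ for some $Z\in\HH$.
Apply it to $\eta=\xi+\int_0^T\phi_s\,ds$ and put $Y=\E[\eta]+I(-\phi,Z)$. This
gives a solution of \eqref{simple}. It remains to show that every solution equals
$I^*\phi+I_T^*\xi$.

A solution satisfies $Y_t=\E[\xi+\int_t^T\phi_s\,ds\,|\,\F_t]$ and
$\eta=Y_0+\int_0^TZ_s\,dW_s$. Let $u\in\HH$. For $w=(u,0)$, Fubini's theorem gives
\[
\langle\phi,Iw\rangle+\E[\xi\,I_Tw]
=\E\int_0^Tu_t\Big(\xi+\int_t^T\phi_s\,ds\Big)dt=\langle Y,u\rangle .
\]
For $w=(0,u)$, the process $Iw$ is a martingale, so
$\E[\phi_t(Iw)_t]=\E[\phi_t\,I_Tw]$ for almost every $t$. By It\^o's isometry,
\[
\langle\phi,Iw\rangle+\E[\xi\,I_Tw]=\E[\eta\,I_Tw]=\langle Z,u\rangle .
\]
Hence $\langle I^*\phi+I_T^*\xi,w\rangle=\langle p,w\rangle$ for all $w\in\HH^2$.
\end{proof}

We now set
\[
K=\Id-BI,\qquad c=(b_0,\sigma_0)+Bx_0,
\]
where $x_0$ is viewed as a constant process on $[0,T]$.

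\begin{Lemma}\label{K}
Under (A2.1), the operators $K$ and $K^*$ have bounded inverses on $\HH^2$, and
the following hold.
\begin{enumerate}[label=(\roman*)]
\item Given $\alpha\in\A$, a process $X\in\HH$ solves \eqref{state} if and only if
$X=x_0+Iw$ with $Kw=c+D\alpha$.
\item Given $\psi\in\HH$ and $\xi\in L^2(\F_T)$, a pair $p=(Y,Z)\in\HH^2$ solves
\[
dY_t=-(B^*p+\psi)_t\,dt+Z_t\,dW_t,\qquad Y_T=\xi,
\]
if and only if $K^*p=I^*\psi+I_T^*\xi$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For $\lambda>0$, consider the equivalent norm
$\|u\|_\lambda^2=\E\int_0^Te^{-\lambda t}|u_t|^2dt$. Neither $S$ nor $M$ increases
it, so $\|Bu\|_\lambda^2\le32R^2\|u\|_\lambda^2$. Multiplying \eqref{Ibound} by
$e^{-\lambda t}$ and integrating in $t$, we obtain
\[
\|BIw\|_\lambda^2\le32R^2\|Iw\|_\lambda^2
\le\frac{32R^2(T+1)}{\lambda}\,\|w\|_\lambda^2 .
\]
For $\lambda>32R^2(T+1)$, the series $\sum_{n\ge0}(BI)^n$ therefore converges to a
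bounded inverse of $K$. Its adjoint, taken for $\langle\cdot,\cdot\rangle$, is a
bounded inverse of $K^*=\Id-I^*B^*$.

Equation \eqref{state} says that $X=x_0+Iw$ with $w=(b_0,\sigma_0)+BX+D\alpha$.
Given the first of these relations, the second is equivalent to $Kw=c+D\alpha$.
This proves (i). Statement (ii) is Lemma \ref{dual} with $\phi=B^*p+\psi$.
\end{proof}

\section{Existence and Uniqueness Result}\label{main}

To state the assumptions on the costs, we group the arguments of $f$ as
$v=(x,x_\tau,a)\in\R^2\times A$ and $\nu=(\mu,\mu_\tau)$. For a square integrable
random vector $U=(U^1,U^2,U^3)$ with values in $\R^2\times A$, we write
$\nu_U=(\Law(U^1),\Law(U^2))$ and
\[
\partial_vf=(\partial_xf,\ \partial_{x_\tau}f,\ \partial_af),\qquad
\partial_\nu f(\cdot)(U)=
\big(\partial_\mu f(\cdot)(U^1),\ \partial_{\mu_\tau}f(\cdot)(U^2),\ 0\big).
\]
We assume that there are $a_0\in A$ and $L,\kappa>0$ such that the following hold
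for all $t\in[0,T]$ and all such $v,v',U,U'$.
\begin{enumerate}[label=(A4.\arabic*),leftmargin=*]
\item At $v_0=(0,0,a_0)$, the functions $t\mapsto\partial_vf(t,v_0,\nu_{v_0})$ and
$t\mapsto\partial_\nu f(t,v_0,\nu_{v_0})(v_0)$ are square integrable on $[0,T]$.
\item The derivatives of $f$ are Lipschitz:
\begin{equation}\label{lip}
\begin{aligned}
&|\partial_vf(t,v,\nu_U)-\partial_vf(t,v',\nu_{U'})|^2\\
&\quad+\E|\partial_\nu f(t,v,\nu_U)(U)-\partial_\nu f(t,v',\nu_{U'})(U')|^2
\le L^2\big(|v-v'|^2+\E|U-U'|^2\big).
\end{aligned}
\end{equation}
The same holds for $g$ in the variables $(x,\mu)$.
\item The function $f$ is L-convex, strongly in the control:
\begin{equation}\label{cvx}
\begin{aligned}
f(t,v',\nu_{U'})-f(t,v,\nu_U)\ge{}&\partial_vf(t,v,\nu_U)\cdot(v'-v)\\
&+\E\big[\partial_\nu f(t,v,\nu_U)(U)\cdot(U'-U)\big]+\kappa|a'-a|^2 .
\end{aligned}
\end{equation}
The same holds for $g$ in the variables $(x,\mu)$, without the last term.
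\end{enumerate}

\begin{Theorem}\label{thm}
Under (A2.1)--(A2.2) and (A4.1)--(A4.3), the MV-FABSDE
\eqref{state}--\eqref{control} has exactly one solution $(X,Y,Z,\alpha)$. It
satisfies $\E\big[\sup_{0\le t\le T}(|X_t|^2+|Y_t|^2)\big]<\infty$.
\end{Theorem}

\begin{Remark}
This contains \cite[Theorem 5.1]{FZ}. Our (A2.1), (A4.2) and (A4.3) are the
hypotheses (H5.1), (H5.2) and (H5.3) of that paper. The Lipschitz condition is
stated in the mean square form of \cite{CD}. Up to the value of $L$, it follows
from the pointwise form, since $W_2(\Law(\xi),\Law(\xi'))^2\le\E|\xi-\xi'|^2$. The
standing hypothesis (H4.1) of \cite{FZ} asks for differentiability with bounded
derivatives, measurability being implicit there. It gives (A2.2) and (A4.1). As we
do not require boundedness, quadratic costs on $A=\R$ are also covered.
\end{Remark}

The costs enter the system through two maps. For a process $V\in\HH^2\times\A$ and
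for $\xi\in L^2(\F_T)$, let
\begin{equation}\label{FG}
\begin{aligned}
F(V)_t&=\partial_vf(t,V_t,\nu_{V_t})
+\tE\big[\partial_\nu f(t,\tilde V_t,\nu_{V_t})(V_t)\big],\\
G(\xi)&=\partial_xg(\xi,\Law(\xi))
+\tE\big[\partial_\mu g(\tilde\xi,\Law(\xi))(\xi)\big].
\end{aligned}
\end{equation}
The next lemma is the integrated form of the assumptions.

\begin{Lemma}\label{cost}
Under (A2.2) and (A4.1)--(A4.3), the maps $F:\HH^2\times\A\to\HH^3$ and
$G:L^2(\F_T)\to L^2(\F_T)$ are well defined and Lipschitz. If $\alpha$ and
$\alpha'$ are the third components of $V$ and $V'$, then
\[
\langle F(V)-F(V'),V-V'\rangle\ge2\kappa\|\alpha-\alpha'\|^2,\qquad
\E\big[(G(\xi)-G(\xi'))(\xi-\xi')\big]\ge0 .
\]
\end{Lemma}

\begin{proof}
For almost every $t$, the vectors $V_t$ and $V'_t$ are square integrable. For such
$t$, substitute
\begin{equation}\label{subst}
(U,U')=(V_t,V'_t),\qquad (v,v')=(\tilde V_t,\tilde V'_t)
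\end{equation}
in \eqref{lip}, apply $\tE$, and integrate in $t$. The right side becomes
$2L^2\|V-V'\|^2$. Taking $V'\equiv v_0$ and using (A4.1), we see that both
derivatives in the definition of $F(V)$ are square integrable in
$(t,\omega,\tilde\omega)$. As $F(V)_t$ is a Borel function of $(t,V_t)$, it
follows that $F(V)\in\HH^3$. For general $V'$, the same bound and Jensen's
inequality give $\|F(V)-F(V')\|\le2L\|V-V'\|$.

Now add \eqref{cvx} to the inequality obtained by exchanging the primed and
unprimed variables:
\begin{align*}
2\kappa|a-a'|^2\le{}&
\big(\partial_vf(t,v,\nu_U)-\partial_vf(t,v',\nu_{U'})\big)\cdot(v-v')\\
&+\E\big[\big(\partial_\nu f(t,v,\nu_U)(U)
-\partial_\nu f(t,v',\nu_{U'})(U')\big)\cdot(U-U')\big].
\end{align*}
Again substitute \eqref{subst}, apply $\tE$, and integrate in $t$. The left side
becomes $2\kappa\|\alpha-\alpha'\|^2$, and by Fubini's theorem the right side
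becomes $\langle F(V)-F(V'),V-V'\rangle$. The proof for $G$ is the same, with
$\kappa=0$ and no time variable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
\emph{Step 1: reduction to the control.} Given $\alpha\in\A$, define successively
\begin{equation}\label{chain}
\begin{gathered}
w=K^{-1}(c+D\alpha),\qquad X=x_0+Iw,\qquad V=(X,SX,\alpha),\\
p=(K^*)^{-1}\big(I^*(F^1+S^*F^2)+I_T^*G(X_T)\big),\qquad
\Gamma(\alpha)=F^3+D^*p,
\end{gathered}
\end{equation}
where $(F^1,F^2,F^3)=F(V)$ and $X_T=x_0+I_Tw$. By Lemma \ref{K}(i), $X$ is the
only solution of \eqref{state}. By \eqref{Bstar} and \eqref{FG}, the expression in
braces in \eqref{adjoint} is $B^*(Y,Z)+F^1+S^*F^2$, and the terminal value is
$G(X_T)$. Hence, by Lemma \ref{K}(ii), $(Y,Z)=p$ is the only solution of
\eqref{adjoint}.

The function of $a$ minimized in \eqref{control} is strictly convex by (A4.3), and
its derivative at $\alpha_t$ is $F^3_t+q_t=\Gamma(\alpha)_t$. So \eqref{control}
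says that, almost everywhere,
\begin{equation}\label{vi}
\Gamma(\alpha)_t\,(a-\alpha_t)\ge0\qquad\text{for all }a\in A .
\end{equation}
Let $\pi:\R\to A$ be the nearest point projection. It is $1$-Lipschitz, and
$\pi(r)$ is the only point of $A$ such that $(\pi(r)-r)(a-\pi(r))\ge0$ for all
$a\in A$. For any $\rho>0$, condition \eqref{vi} therefore means that $\alpha$ is
a fixed point of
\[
\Phi:\A\to\A,\qquad \Phi(\alpha)_t=\pi\big(\alpha_t-\rho\,\Gamma(\alpha)_t\big).
\]
Thus the solutions of the MV-FABSDE correspond one to one to the fixed points of
$\Phi$.

\smallskip
\emph{Step 2: $\Gamma$ is Lipschitz and strongly monotone.} By Lemmas \ref{K} and
\ref{cost}, every map in \eqref{chain} is Lipschitz. Hence $\Gamma:\A\to\HH$ has a
Lipschitz constant $\ell$, which we may take larger than $2\kappa$.

Let $\alpha'\in\A$, and mark its processes with a prime. Since
$D(\alpha'-\alpha)=K(w'-w)$ and $I(w'-w)=X'-X$,
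\begin{align*}
\langle D^*p,\alpha'-\alpha\rangle&=\langle K^*p,w'-w\rangle\\
&=\langle F^1,X'-X\rangle+\langle F^2,SX'-SX\rangle
+\E\big[G(X_T)(X'_T-X_T)\big].
\end{align*}
Adding $\langle F^3,\alpha'-\alpha\rangle$ to both sides gives
\begin{equation}\label{identity}
\langle\Gamma(\alpha),\alpha'-\alpha\rangle
=\langle F(V),V'-V\rangle+\E\big[G(X_T)(X'_T-X_T)\big].
\end{equation}
We add the same identity with $\alpha$ and $\alpha'$ exchanged, and apply Lemma
\ref{cost}:
\[
\langle\Gamma(\alpha)-\Gamma(\alpha'),\alpha-\alpha'\rangle
\ge2\kappa\|\alpha-\alpha'\|^2 .
\]

\emph{Step 3: contraction.} Choose $\rho=2\kappa/\ell^2$. Expanding the square and
using Step 2, we find
\begin{align*}
\|\Phi(\alpha)-\Phi(\alpha')\|^2
&\le\big\|\alpha-\alpha'-\rho\big(\Gamma(\alpha)-\Gamma(\alpha')\big)\big\|^2\\
&\le(1-4\kappa\rho+\ell^2\rho^2)\,\|\alpha-\alpha'\|^2
=\Big(1-\frac{4\kappa^2}{\ell^2}\Big)\|\alpha-\alpha'\|^2 .
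\end{align*}
Since $\A$ is nonempty and complete, $\Phi$ has exactly one fixed point by
Banach's theorem. This proves existence and uniqueness. Finally, each of $X$ and
$Y$ is a constant plus an element of $I(\HH^2)$, so the bound on the suprema
follows from the Cauchy-Schwarz and Doob inequalities.
\end{proof}

\begin{Remark}
The requirement that $\alpha$ be square integrable does not restrict the
uniqueness statement. If $(X,Y,Z)\in\HH^3$ and $\alpha$ is given by
\eqref{control}, strong convexity in $a$ yields
$2\kappa|\alpha_t-a_0|\le|F^3(X,SX,a_0)_t+q_t|$, and the right side belongs to
$\HH$.
\end{Remark}

\begin{Remark}
The proof also identifies the optimal control. In addition to the assumptions of
Theorem \ref{thm}, suppose that $t\mapsto f(t,v_0,\nu_{v_0})$ is integrable, so
that $J$ is finite on $\A$. Make the substitution \eqref{subst} in \eqref{cvx} and
integrate as before, and do the same for $g$. With \eqref{identity}, this gives
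\[
J(\alpha')-J(\alpha)\ge\langle\Gamma(\alpha),\alpha'-\alpha\rangle
+\kappa\|\alpha'-\alpha\|^2,\qquad \alpha,\alpha'\in\A .
\]
For the control $\alpha$ of Theorem \ref{thm}, the first term on the right is
nonnegative by \eqref{vi}. Hence $\alpha$ is the unique minimizer of $J$.
\end{Remark}

\begin{thebibliography}{99}

\bibitem{BS} J.~Backhoff and F.~J. Silva.
Sensitivity results in stochastic optimal control: a Lagrangian perspective.
\emph{ESAIM Control Optim. Calc. Var.}, 23:39--70, 2017.

\bibitem{BGY} A.~Bensoussan, P.~J. Graber, and S.~C.~P. Yam.
Control on Hilbert spaces and application to some mean field type control
problems. arXiv:2005.10770, 2020.

\bibitem{BTY} A.~Bensoussan, H.~M. Tai, and S.~C.~P. Yam.
Mean field type control problems, some Hilbert-space-valued FBSDEs, and related
equations. arXiv:2305.04019, 2023.

\bibitem{Bie} A.~Bielecki.
Une remarque sur la m\'ethode de Banach-Cacciopoli-Tikhonov dans la th\'eorie des
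\'equations diff\'erentielles ordinaires.
\emph{Bull. Acad. Polon. Sci. Cl. III}, 4:261--264, 1956.

\bibitem{Bis} J.-M. Bismut.
Conjugate convex functions in optimal stochastic control.
\emph{J. Math. Anal. Appl.}, 44:384--404, 1973.

\bibitem{CD} R.~Carmona and F.~Delarue.
Forward-backward stochastic differential equations and controlled McKean-Vlasov
dynamics. \emph{Ann. Probab.}, 43:2647--2700, 2015.

\bibitem{CFMS} R.~Carmona, J.-P. Fouque, S.~M. Mousavi, and L.-H. Sun.
Systemic risk and stochastic games with delay.
\emph{J. Optim. Theory Appl.}, 179:366--399, 2018.

\bibitem{CW} L.~Chen and Z.~Wu.
Maximum principle for the stochastic optimal control problem with delay and
application. \emph{Automatica}, 46:1074--1080, 2010.

\bibitem{FZ} J.-P. Fouque and Z.~Zhang.
Deep learning methods for mean field control problems with delay.
arXiv:1905.00358, 2019.

\bibitem{GLTZZ} B.~Gong, W.~Liu, T.~Tang, W.~Zhao, and T.~Zhou.
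An efficient gradient projection method for stochastic optimal control problems.
\emph{SIAM J. Numer. Anal.}, 55:2982--3005, 2017.

\bibitem{GXZ} H.~Guo, J.~Xiong, and J.~Zheng.
Stochastic maximum principle for generalized mean-field delay control problem.
arXiv:1708.03622, 2017.

\bibitem{HMP} Y.~Hafsi, S.~Mekkaoui, and H.~Pham.
Stochastic maximum principle for McKean-Vlasov control with discrete path
dependence. arXiv:2609.04588, 2026.

\bibitem{Key} M.~Keyworth.
Solvers for a class of coupled forward-backward systems under general filtrations.
arXiv:2611.27748, 2026.

\bibitem{LS} J.-L. Lions and G.~Stampacchia.
Variational inequalities. \emph{Comm. Pure Appl. Math.}, 20:493--519, 1967.

\bibitem{LZ} Q.~L\"u and X.~Zhang.
Well-posedness of backward stochastic differential equations with general
filtration. arXiv:1010.0026, 2010.

\bibitem{Mey} C.~Meynard.
Extragradient methods for mean field games of controls and mean field type FBSDEs.
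arXiv:2602.14621, 2026.

\bibitem{PW} S.~Peng and Z.~Wu.
Fully coupled forward-backward stochastic differential equations and applications
to optimal control. \emph{SIAM J. Control Optim.}, 37:825--843, 1999.

\bibitem{PY} S.~Peng and Z.~Yang.
Anticipated backward stochastic differential equations.
\emph{Ann. Probab.}, 37:877--902, 2009.

\bibitem{RY} D.~Revuz and M.~Yor.
\emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem{YZ} J.~Yong and X.~Y. Zhou.
\emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer, 1999.

\bibitem{Zar} E.~H. Zarantonello.
Solving functional equations by contractive averaging. Technical Report 160,
Mathematics Research Center, University of Wisconsin, 1960.

\end{thebibliography}

\end{document}
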